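\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}

\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Obj}{\mathrm{Obj}}
\newcommand{\Attr}{\mathrm{Attr}}
\newcommand{\Knw}{\mathit{knw}}
\newcommand{\PW}{\mathsf{pw}}
\newcommand{\GW}{\mathsf{gw}}
\newcommand{\PG}{\mathsf{pg}}
\newcommand{\PGW}{\mathsf{pgw}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\Buchi}{\mathrm{B\ddot{u}chi}}
\newcommand{\coBuchi}{\mathrm{coB\ddot{u}chi}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\Th}{\Theta_2^{\mathrm{p}}}
\newcommand{\SN}{S_{\mathrm{NE}}}

\title{The Complexity of Objective-Indistinguishability Equilibria
in Turn-Based Games}
\author{Claude}
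\date{Autonomous unpublished manuscript}
\titlerunning{Complexity of Objective-Indistinguishability Equilibria}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The way a user plays a game can reveal what she is trying to achieve.
To study this kind of privacy, Nakanishi, Takata and Seki introduced
$\calO$-indistinguishable strategies ($\calO$-IS),
objective-indistinguishability equilibria (OIE) and their Nash refinement
(OINE), and gave decidability results for their existence.
We classify the complexity of the two equilibrium problems.
The setting is theirs: deterministic turn-based games with any number of
players, pure strategies, and an adversary whose candidates are all the
objectives of the class used in the game.
For explicitly listed Muller objectives, the existence of an $\calO$-IS, an OIE
and an OINE can each be decided in polynomial time, for all four types of
adversary.
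For B\"uchi, co-B\"uchi, parity, Rabin, Streett and formula-defined Muller
objectives, we prove matching upper and lower bounds for OIE and OINE, again for
all four types.
Each case is complete for one of $\cP$, $\NP$, $\coNP$, $\Th$ and $\PSPACE$,
or is polynomial-time Turing equivalent to solving parity games.
\end{abstract}

\section{Introduction}

Many definitions of privacy require that an observer be unable to tell the true
secret from a number of alternatives.
When a user interacts with a software service, the secret may be the goal that
she pursues.
Nakanishi, Takata and Seki~\cite{NTS23} formalized this situation by a
multiplayer game on a finite graph, in which the winning objective of each
player is private.
An outside adversary knows at least two of the play ($\mathsf{p}$), the game
arena ($\mathsf{g}$) and the set of winners ($\mathsf{w}$).
From this he derives a set of candidate objectives for each player.
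A strategy is $\calO$-indistinguishable (an $\calO$-IS) if it keeps all members
of a given set $\calO$ among the candidates.
A strategy profile is an objective-indistinguishability equilibrium (OIE) if no
unilateral deviation gives the deviating player a new candidate.
An OIE that is also a Nash equilibrium is called an OINE.

The main result of \cite{NTS23} is that the existence of these objects is
decidable for Muller objectives, which are given there as lists of vertex sets.
No complexity bound is stated for OIE or OINE.
The procedure builds one objective profile for every objective in the class,
and there can be doubly exponentially many of these.

We show that, for this input format, all three problems are solvable in
polynomial time.
We also classify OIE and OINE for every other class of objectives defined in
\cite{NTS23}, and for Muller objectives given by Boolean formulas.
Table~\ref{tab} lists the results.
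The main step concerns an adversary who sees the play.
We show that, in polynomial time, the search for an OIE can be narrowed to
polynomially many possibilities for the set of vertices visited infinitely
often.
The hardest case is $\PGW$, where a player may lose some candidates and keep
others depending on which objectives she could have enforced.

\begin{table}[t]
\centering
\caption{Existence of an OIE and of an OINE, with the number of players part of
the input. The two notions coincide except for $\PG$.
Each complexity class denotes completeness.
$\Par$ denotes polynomial-time Turing equivalence with solving parity games.}
\label{tab}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lccccc}
\hline
Objectives & $\PW$ & $\PG$ (OIE) & $\PG$ (OINE) & $\PGW$ & $\GW$\\
\hline
explicit Muller & $\cP$ & $\cP$ & $\cP$ & $\cP$ & $\cP$\\
B\"uchi & $\cP$ & $\cP$ & $\cP$ & $\cP$ & $\NP$\\
co-B\"uchi & $\cP$ & $\cP$ & $\NP$ & $\cP$ & $\NP$\\
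parity & $\cP$ & $\cP$ & $\Par$ & $\Par$ & $\NP$\\
Rabin & $\cP$ & $\cP$ & $\coNP$ & $\coNP$ & $\Th$\\
Streett & $\cP$ & $\cP$ & $\NP$ & $\NP$ & $\Th$\\
formula Muller & $\cP$ & $\cP$ & $\PSPACE$ & $\PSPACE$ & $\PSPACE$\\
\hline
\end{tabular}
\end{table}

\paragraph*{Related work}
The closest work is \cite{NTS23}; our definitions and numbered references follow
its July 2023 arXiv version.
It was continued in a journal article~\cite{NTS24}, whose full text we have not
been able to consult.
As far as we know, that article analyzes the complexity of $\calO$-IS and gives
decidability for OIE.
We therefore claim no priority for the short result on $\calO$-IS
(Theorem~\ref{thm:IS}), which covers the cases for which \cite{NTS23} gives no
polynomial bound.
Our contribution is the classification of OIE and OINE.

Ummels~\cite{Um08} studied Nash equilibria with payoff constraints and showed,
among other things, that their existence is in $\cP$ for B\"uchi objectives and
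$\NP$-complete for co-B\"uchi objectives.
We borrow from that line of work the repeated shrinking of strongly connected
components and the use of clause chains in reductions from SAT.
Describing equilibrium outcomes by the regions in which a deviator can be
punished (Lemma~\ref{lem:outcome}) is standard; see \cite{Um08,BBMU15,Br17},
and \cite{MTS25} for secure equilibria.
Equilibria for general preference relations are treated in
\cite{BBMU15,BGR25}.
Our bounds depend on the particular preferences induced by the adversary.

Explicit Muller games are solvable in polynomial time by an algorithm of
Horn~\cite{Ho08}, whose correctness proof was repaired by Liang et
al.~\cite{LKTX23}.
Lemma~\ref{lem:interval} is a variant of the forced connectivity used there.

\paragraph*{Outline}
Section~\ref{sec:prel} fixes notation and collects facts on games.
Section~\ref{sec:concept} recalls $\calO$-IS and OIE, and determines which
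deviations are harmless.
Section~\ref{sec:results} states the main theorem and proves its upper bounds,
and Section~\ref{sec:concl} concludes.
The lower bounds are proved in the Appendix.

\section{Preliminaries}\label{sec:prel}

An \emph{arena} $(P,V,(V_p)_{p\in P},v_0,E)$ consists of a finite set $P$ of
players, a finite directed graph $(V,E)$ in which every vertex has a successor,
a partition $(V_p)_{p\in P}$ of $V$, and an initial vertex $v_0$.
Player $p$ \emph{owns} the vertices in $V_p$.
A \emph{sink} is a vertex whose only successor is itself.

\paragraph*{Play and loop}
A \emph{play} is an infinite path $\rho$ from $v_0$, and $\Inf(\rho)$ is the set
of vertices that it visits infinitely often.
A nonempty set $I\subseteq V$ is a \emph{loop} if, for all $u,u'\in I$, there is
a path of positive length from $u$ to $u'$ inside $I$.
An \emph{exit} of $I$ is a vertex of $I$ with a successor outside $I$.
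The loops without exits are the bottom strongly connected components (bottom
SCCs).

We say that $I$ is \emph{realizable in} $S\subseteq V$ if some play $\rho$ with
$\Inf(\rho)=I$ has all its vertices in $S$.
Equivalently, $I\subseteq S$ is a loop that is reachable from $v_0$ inside $S$.
This can be checked in polynomial time, and it stays true when $S$ grows.

\paragraph*{Strategy}
A \emph{strategy} of $p$ assigns a successor of the last vertex to each finite
path ending in $V_p$.
It is \emph{positional} if it depends only on the last vertex.
A \emph{profile} $\bsigma=(\sigma_p)_{p\in P}$ determines a play
$\out(\bsigma)$, its \emph{outcome}.
Replacing the strategy of $p$ by $\sigma'_p$ gives the profile
$\bsigma[p\mapsto\sigma'_p]$, called a \emph{deviation} of $p$.

\paragraph*{Objective}
All objectives in this paper depend only on $\Inf(\rho)$.
We therefore define an \emph{objective} as a family $O$ of nonempty subsets of
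$V$, and say that $\rho$ \emph{satisfies} $O$ if $\Inf(\rho)\in O$.
We write $\top$ for the family of all nonempty sets, $\bot$ for the empty
family, and $\overline{O}$ for $\top\setminus O$.

\begin{definition}
The following classes are defined by the condition for a set $I$ to belong to
the objective.
\begin{itemize}
\item $\Buchi(U)$: $I\cap U\neq\varnothing$.
      Its complement is $\coBuchi(U)$.
\item Parity, given by colors $c:V\to\mathbb{N}$: $\max_{v\in I}c(v)$ is even.
\item Rabin, given by pairs $(F_k,G_k)$ of vertex sets: for some $k$,
      $I\cap F_k=\varnothing$ and $I\cap G_k\neq\varnothing$.
      Its complement is the Streett objective with the same pairs.
\item Muller: an arbitrary family. It is given either as a list of sets
      (\emph{explicit Muller}) or by a Boolean formula over the atoms
      ``$v\in I$'' (\emph{formula Muller}).
\end{itemize}
\end{definition}
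Throughout, $\Omega$ is one of these classes and
$\Omega^{\mathrm d}=\{\overline O\mid O\in\Omega\}$ is its dual.
Every class contains $\top$ and $\bot$.
We call the parity, Rabin, Streett and Muller classes \emph{rich}.
The dual of a rich class is rich.

\paragraph*{Winning region}
For a coalition $C\subseteq P$, let $W_C(O)$ be the set of vertices from which
the members of $C$ have strategies that ensure $O$ whatever the others do.
Let $\Attr_C(v)$ be the set of vertices from which $C$ can force a visit to $v$
in zero or more steps.
We write $p$ for the coalition $\{p\}$ and $-p$ for $P\setminus\{p\}$.
An objective $O$ is \emph{winnable for $p$} if $v_0\in W_p(O)$.
We use the following known facts; see \cite{GTW02,Br17} for surveys.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item Games are determined:
$W_{P\setminus C}(\overline O)=V\setminus W_C(O)$.
Reachability games are determined and solvable in polynomial time.
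Positional strategies suffice for B\"uchi objectives~\cite{GTW02}.
\item Deciding $v\in W_C(O)$ is $\cP$-complete for B\"uchi, co-B\"uchi and
explicit Muller objectives~\cite{Br17,Ho08,LKTX23}, and is in $\cP$ for parity
objectives with three colors~\cite{GTW02}.
Deciding whether a player can force a given sink is $\cP$-hard for two-player
arenas that are acyclic apart from two sinks~\cite{Im81}.
\item Deciding $v\in W_C(O)$ is in $\NP\cap\coNP$ for parity
objectives~\cite{GTW02}, $\NP$-complete for Rabin and $\coNP$-complete for
Streett objectives~\cite{EJ88}, and $\PSPACE$-complete for formula Muller
objectives~\cite{HD05}.
\end{enumerate}
All hardness results hold for two players.
\end{theorem}

For $N,Y\subseteq V$, define the \emph{interval objective}
$[N,Y]=\{J\in\top\mid N\subseteq J\subseteq Y\}$, and write $[v,Y]$ for
$[\{v\},Y]$.
For $u,u'\in Y$, write $u\to_{C,Y}u'$ if, from $u$, the coalition $C$ can force
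arrival at $u'$ after at least one step without leaving $Y$.
Write $u\sim_{C,Y}u'$ if this holds in both directions.
Both relations are transitive, grow with $Y$, and are computable in polynomial
time.

\begin{lemma}\label{lem:interval}
Let $v\in N\subseteq Y$.
If $u\sim_{C,Y}v$ for all $u\in N$, then $W_C([N,Y])=\Attr_C(v)$.
Otherwise $W_C([N,Y])=\varnothing$.
\end{lemma}
\begin{proof}
Clearly $W_C([N,Y])\subseteq\Attr_C(v)$.
In the first case, $C$ wins from $\Attr_C(v)$ by reaching $v$ and then visiting
the vertices of $N$ cyclically inside $Y$.

In the second case, $u\to_{C,Y}u'$ fails for some $u,u'\in N$.
The other players then have a joint strategy $\tau$ from $u$ that prevents
arrival at $u'$ for as long as the path stays in $Y$.
From any vertex, let them wait for a visit to $u$, follow $\tau$ until the path
leaves $Y$, and repeat.
The resulting path eventually avoids $u$, or eventually avoids $u'$, or leaves
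$Y$ infinitely often.
In each case it violates $[N,Y]$.
\qed
\end{proof}
Since $[\varnothing,Y]$ is a co-B\"uchi objective, the winning regions of all
interval objectives are computable in polynomial time.

\begin{lemma}\label{lem:exit}
Let $x\in V_p$ be an exit of $I$, and let $p\notin C$.
\begin{enumerate}
\item[(a)] $W_C([x,I])=\varnothing$.
\item[(b)] If $[x,V]$ is winnable for $p$, then $v_0\notin W_C([v,I])$ for
every $v\in I$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) holds because $x\to_{C,I}x$ fails.
For (b), suppose $v_0\in W_C([v,I])$.
By Lemma~\ref{lem:interval}, $C$ can force the play to reach $v$ and to stay in
$I$ from then on.
But $p$ can follow her winning strategy for $[x,V]$ until $x$ is visited after
$v$, and then leave $I$.
This is a contradiction.
\qed
\end{proof}

\paragraph*{Nash equilibrium}
A \emph{game} is an arena together with an objective $O_p\in\Omega$ for each
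player $p$.
She \emph{wins} a play if it satisfies $O_p$, and \emph{loses} otherwise; we call
this her \emph{result}.
A profile is a \emph{Nash equilibrium} (NE) if no player who loses its outcome
has a deviation whose outcome she wins.

\begin{lemma}\label{lem:outcome}
Let $(D_p)_{p\in P}$ be objectives and let $\rho$ be a play satisfying all of
them. The following are equivalent.
\begin{enumerate}
\item There is a profile with outcome $\rho$ such that, for each $p$, the
outcome of every deviation of $p$ satisfies $D_p$.
\item Every vertex of $\rho$ lies in $\bigcap_{p}W_{-p}(D_p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume 1, and let $hu$ be a prefix of $\rho$.
Every continuation of $hu$ that agrees with the strategies of $-p$ is the
outcome of a deviation of $p$.
Hence these strategies, resumed after $h$, win $D_p$ from $u$.

Assume 2, and let all players follow $\rho$.
Suppose that $p$ is the first to depart from it, by moving from $u\in V_p$ to
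$u'$.
As $p$ owns $u\in W_{-p}(D_p)$, also $u'\in W_{-p}(D_p)$.
Let the others switch to strategies that win $D_p$ from $u'$.
This profile satisfies 1.
\qed
\end{proof}
Taking $D_p=\top$ for winners and $D_p=\overline{O_p}$ for losers, we see that
some NE $\bsigma$ has $\Inf(\out(\bsigma))=I$ if and only if $I$ is realizable in
\[
 \SN(I)=\bigcap_{p:\,I\notin O_p}W_{-p}(\overline{O_p}).
\]

\section{Indistinguishability and Its Equilibria}\label{sec:concept}

We first recall the notions of \cite{NTS23}.
Fix a game and a type $\Knw\in\{\PW,\GW,\PG,\PGW\}$ of adversary.
After a play $\rho$ with $\Inf(\rho)=I$, his set $\Obj_p(I)$ of candidates for
the objective of $p$ consists of those $O\in\Omega$ that meet the following
condition. Here ``winnable'' means winnable for $p$.
\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lll}
\hline
$\Knw$ & if $I\in O_p$ & if $I\notin O_p$\\
\hline
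$\PW$ & $I\in O$ & $I\notin O$\\
$\GW$ & some play satisfies $O$ & $O$ is not winnable\\
$\PG$ & $I\in O$ or $O$ is not winnable & $I\in O$ or $O$ is not winnable\\
$\PGW$ & $I\in O$ & $I\notin O$ and $O$ is not winnable\\
\hline
\end{tabular}
\end{center}
We apply this definition to every nonempty $I\subseteq V$, and put
$\Obj_p(\bsigma)=\Obj_p(\Inf(\out(\bsigma)))$.\footnote{%
The displayed formula for $\PW$ in \cite{NTS23} ranges over all subsets of
$V^\omega$, whereas the declared range of the function and all the examples
there use $\Omega$. We follow the latter. Under the former reading, distinct
plays have incomparable candidate sets, so an OIE exists exactly when the arena
has a single play.}
Two families satisfied by the same plays are both inside or both outside
$\Obj_p(\bsigma)$.
Thus it makes no difference that our objectives are families rather than sets of
plays.

\begin{definition}[\cite{NTS23}]
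For $\calO\subseteq\Omega$, a strategy $\sigma_p$ is an \emph{$\calO$-IS} if
$\calO\subseteq\Obj_p(\bsigma[p\mapsto\sigma_p])$ for all profiles $\bsigma$.
A profile $\bsigma$ is an \emph{OIE} if
$\Obj_p(\bsigma[p\mapsto\sigma'_p])\subseteq\Obj_p(\bsigma)$ for all $p$ and
$\sigma'_p$.
An \emph{OINE} is an OIE that is also an NE.
\end{definition}

\paragraph*{Stable sets}
Define
\[
 D_p(I)=\{J\in\top\mid \Obj_p(J)\subseteq\Obj_p(I)\},\qquad
 S(I)=\bigcap_{p\in P}W_{-p}(D_p(I)).
\]
Note that $I\in D_p(I)$.
We call $I$ \emph{stable} if it is realizable in $S(I)$.
By Lemma~\ref{lem:outcome}, the stable sets are exactly the sets
$\Inf(\out(\bsigma))$ for OIEs $\bsigma$.
A stable set $I$ is a loop and satisfies $I\cup\{v_0\}\subseteq S(I)$.

\begin{remark}
One punishment has to handle all the objectives of a deviator at once.
Corollary~1 of \cite{NTS23} tests them separately and does not hold as stated.
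Let player 1 choose at $v_0$ between a sink $s$ and a vertex $u$, where player 2
chooses between sinks $a$ and $b$.
The play $v_0s^\omega$ is an NE outcome for the objectives
$(\Buchi(\{a\}),\bot)$, and also for $(\Buchi(\{b\}),\bot)$.
No single profile with this outcome is an NE for both.
Our proofs do not use that corollary, so they also confirm the decidability of
OIE and OINE.
\end{remark}

\paragraph*{Bases}
To avoid quantifying over $\Omega$, we assign to each nonempty $I$ the
\emph{basis}
\[
 \calB_\Omega(I)=
 \begin{cases}
  \{[v,V]\mid v\in I\} & \text{for B\"uchi},\\
  \{[\varnothing,I]\} & \text{for co-B\"uchi},\\
  \{[v,I]\mid v\in I\} & \text{for parity and Rabin},\\
  \{[I,I]\} & \text{for Streett and Muller}.
 \end{cases}
\]

\begin{lemma}\label{lem:basis}
Each $B\in\calB_\Omega(I)$ satisfies $I\in B\in\Omega$.
Whenever $I\in O\in\Omega$, some $B\in\calB_\Omega(I)$ satisfies $B\subseteq O$.
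\end{lemma}
\begin{proof}
The B\"uchi, co-B\"uchi and Muller cases are immediate.
The objective $[I,I]=\{I\}$ is given by the Streett pairs
$(\varnothing,V\setminus I)$ and $(\{v\},V)$ for $v\in I$.
The objective $[v,I]$ is given by the Rabin pair $(V\setminus I,\{v\})$, and also
by the colors $3$ outside $I$, $2$ on $v$, and $1$ elsewhere.
If $I$ belongs to a parity objective $O$, then $[v,I]\subseteq O$ for any
$v\in I$ of largest color.
If $I$ belongs to a Rabin objective $O$ through the pair $(F_k,G_k)$, then
$[v,I]\subseteq O$ for any $v\in I\cap G_k$.
\qed
\end{proof}

\begin{lemma}\label{lem:D}
For $\Knw\neq\PG$, the objective $D_p(I)$ is as follows, where an empty
intersection is $\top$.
\begin{center}
\setlength{\tabcolsep}{5pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
$\Knw$ & if $I\in O_p$ & if $I\notin O_p$\\
\hline
$\GW$ & $O_p$ & $\overline{O_p}$\\
$\PW$ & $O_p\cap\bigcap\calB_{\Omega^{\mathrm d}}(I)$
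      & $\overline{O_p}\cap\bigcap\calB_\Omega(I)$\\
$\PGW$ & $O_p\cap\bigcap\calB_{\Omega^{\mathrm d}}(I)$
      & $\overline{O_p}\cap\bigcap\{B\in\calB_\Omega(I)\mid v_0\notin W_p(B)\}$\\
\hline
\end{tabular}
\end{center}
In particular, every OIE is an OINE for these three types.
\end{lemma}
\begin{proof}
The candidates of a winner include $\top$ but not $\bot$, and those of a loser
include $\bot$ but not $\top$.
So $J\in D_p(I)$ requires that $p$ has the same result for $I$ and $J$.
This gives the last claim.
For $\GW$ the requirement is also sufficient.

Consider $\PW$ and $\PGW$.
If $p$ wins for both sets, then $J\in D_p(I)$ says that every $O\in\Omega$
containing $J$ contains $I$.
Equivalently, every member of $\Omega^{\mathrm d}$ containing $I$ contains $J$.
If $p$ loses for both, it says that every $O\in\Omega$ containing $I$ contains
$J$, where for $\PGW$ only non-winnable $O$ are considered.
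Now apply Lemma~\ref{lem:basis}, noting that a subfamily of a non-winnable
objective is not winnable.
\qed
\end{proof}

\begin{lemma}\label{lem:pg}
Let $\Knw=\PG$ and $I=\Inf(\out(\bsigma))$.
Then $\bsigma$ is an OIE if and only if $I$ belongs to every $O\in\Omega$ that is
winnable for some player. This is equivalent to
\begin{equation}\label{eq:pg}
 v_0\in W_{-p}(B)\quad\text{for all }p\in P\text{ and }
 B\in\calB_{\Omega^{\mathrm d}}(I).
\end{equation}
\end{lemma}
\begin{proof}
If $I$ belongs to all these objectives, then $\Obj_p(I)=\Omega$ for every $p$,
so $\bsigma$ is an OIE.
If $O$ is winnable for $p$ and $I\notin O$, then $p$ gains the candidate $O$ by
deviating to a winning strategy for $O$.
By determinacy, the condition says that each coalition $-p$ wins, from $v_0$,
every member of $\Omega^{\mathrm d}$ that contains $I$.
By Lemma~\ref{lem:basis} this is (\ref{eq:pg}).
\qed
\end{proof}

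\begin{example}\label{ex}
Let player 1 own $v_0$, which has a self-loop and an edge to $u$.
At $u$, player 2 chooses between sinks $a$ and $b$.
Let $\Omega$ be the Muller class and $O_1=O_2=\bot$.
For $\PW$ we have $D_p(I)=\{I\}$, and none of the three loops is stable.
For $\PGW$, the basis element $[\{v_0\},\{v_0\}]$ is winnable for player 1.
Hence $D_1(\{v_0\})=\top$, and $\{v_0\}$ is stable.
The loops $\{a\}$ and $\{b\}$ are still not stable, since player 2 can force
neither from $v_0$ but can switch between them at $u$.
So for $\PGW$ it is not enough to inspect bottom SCCs.
\end{example}

\section{Complexity Results}\label{sec:results}

\begin{theorem}\label{thm:IS}
Let $O_p$ and the members of $\calO$ be explicit Muller objectives.
For each of the four types, the existence of an $\calO$-IS of $p$ is decidable
in polynomial time.
\end{theorem}
\begin{proof}
As observed in \cite{NTS23}, an $\calO$-IS is the same as a winning strategy for
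$K=\{J\in\top\mid\calO\subseteq\Obj_p(J)\}$.
For each $O\in\calO$, decide whether $v_0\in W_p(O)$ and whether
$v_0\in W_P(O)$.
After that, membership of $J$ in $K$ is easy to test and depends only on which
input lists contain $J$.
Let $\calL=O_p\cup\bigcup\calO$.
The sets outside $\calL$ are either all in $K$ or all in $\overline K$.
Hence $K$ or $\overline K$ is a sublist of $\calL$, which we can compute.
Theorem~\ref{thm:known} then gives $W_p(K)=V\setminus W_{-p}(\overline K)$ in
polynomial time.
\qed
\end{proof}

Our main theorem is the following.
Recall that $\Th$ is the class of problems solvable in polynomial time with
logarithmically many queries to an $\NP$ oracle.

\begin{theorem}\label{thm:main}
Fix a row of Table~\ref{tab}, its class $\Omega$, and a type $\Knw$.
Given a game with any number of players and with objectives in $\Omega$,
deciding the existence of an OIE, and that of an OINE, has the complexity shown
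in the table.
In particular, both problems are $\cP$-complete for explicit Muller objectives
and every $\Knw$.
\end{theorem}
The upper bounds are Propositions~\ref{prop:easy}--\ref{prop:oine}, together
with the last claim of Lemma~\ref{lem:D}.
The lower bounds are in the Appendix.

\paragraph*{Rich classes}
For a rich class, the basis of $I$ has three evident properties.
Its intersection is $\{I\}$.
Each of its members is included in some $[v,I]$ with $v\in I$.
Each $[v,I]$ with $v\in I$ includes one of its members.

\begin{proposition}\label{prop:easy}
If $\Omega$ is rich and $\Knw\in\{\PW,\PG\}$, then every stable set is a bottom
SCC, and the existence of an OIE is in $\cP$.
\end{proposition}
\begin{proof}
Let $I$ be stable.
For $\PW$, Lemma~\ref{lem:D} gives $D_p(I)=[I,I]$.
For $\PG$, condition (\ref{eq:pg}) holds.
In both cases $v_0\in W_{-p}([x,I])$ for all $p\in P$ and $x\in I$.
By Lemma~\ref{lem:exit}(a), $I$ has no exit.
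It remains to test each bottom SCC.
For $\PW$ we test realizability in $S(I)$, and for $\PG$ we test reachability
and (\ref{eq:pg}).
Only interval objectives are involved.
\qed
\end{proof}

For $\PGW$, Example~\ref{ex} shows that exits can occur.
The next lemma shows that one exit determines $D_q(I)$ for every player $q$.

\begin{lemma}\label{lem:one}
Let $\Omega$ be rich and $\Knw=\PGW$.
Suppose that a stable set $I$ has an exit $x\in V_p$.
Then every member of $\calB_\Omega(I)$ is winnable for $p$,
$D_p(I)=\overline{O_p}$, and $D_q(I)=\{I\}$ for all $q\neq p$.
\end{lemma}
\begin{proof}
Since $v_0\in W_{-p}(D_p(I))$, Lemma~\ref{lem:exit}(a) gives
$D_p(I)\not\subseteq[x,I]$.
By Lemma~\ref{lem:D}, it follows that $I\notin O_p$ and that a basis element
included in $[x,I]$ is winnable for $p$.
So $[x,V]$ is winnable for $p$.
By Lemma~\ref{lem:exit}(b), no coalition without $p$ wins any member of
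$\calB_\Omega(I)$ from $v_0$.

For the coalition $\{q\}$, this and Lemma~\ref{lem:D} give $D_q(I)=\{I\}$,
whether $q$ wins or loses.
For the coalition $-p$, it shows that $D_p(I)$ is included in no member of
$\calB_\Omega(I)$.
By Lemma~\ref{lem:D}, all members are therefore winnable for $p$, and
$D_p(I)=\overline{O_p}$.
\qed
\end{proof}

\begin{lemma}\label{lem:list}
Let $\Omega$ be rich and $\Knw=\PGW$.
From the arena alone, one can compute in polynomial time a list of at most
$2|V|$ sets that contains a stable set whenever one exists.
\end{lemma}
\begin{proof}
Fix a vertex $x$ and let $p$ be its owner.
If $x\notin X$, put $\Phi_x(X)=\varnothing$.
Otherwise let $\Phi_x(X)$ consist of those $u\in X$ such that
\begin{enumerate}
\item[(i)] $u\sim_{C,X}x$ for $C=P$ and for each $C=-q$ with $q\neq p$, and
\item[(ii)] $[u,X]$ is winnable for $p$ (parity and Rabin), or
$[\{u,x\},X]$ is winnable for $p$ (Streett and Muller).
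\end{enumerate}
The map $\Phi_x$ is monotone and computable in polynomial time.
Iterating it from $V$ yields its greatest fixed point $X_x$ in at most $|V|$
steps.
The list consists of the bottom SCCs and the nonempty sets $X_x$.

Suppose that a stable set $I$ is not a bottom SCC, and let $x\in V_p$ be an exit
of $I$.
We show that $X=X_x$ is stable.
By Lemmas~\ref{lem:one} and~\ref{lem:interval}, $\Phi_x(I)=I$, so $I\subseteq X$.
By (i) with $C=P$, the set $X$ is a loop.
As $x$ is reachable from $v_0$ inside $S(I)$, it suffices to prove
\begin{equation}\label{eq:goal}
 S(I)\cup X\subseteq W_{-q}(D_q(X))\quad\text{for all }q\in P.
\end{equation}

Let $q\neq p$.
By (i) and Lemma~\ref{lem:interval},
$W_{-q}(D_q(X))\supseteq W_{-q}([X,X])=\Attr_{-q}(x)$.
This set includes $X$ by (i).
It includes $S(I)$ because $D_q(I)=\{I\}$ and $x\in I$.

Now consider $p$.
By (ii) and Lemma~\ref{lem:interval}, every member of $\calB_\Omega(X)$ is
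winnable for $p$.
On the other hand, $O_p$ is not winnable for $p$, since
$v_0\in S(I)\subseteq W_{-p}(\overline{O_p})$.
As $O_p\in\Omega$, Lemma~\ref{lem:basis} gives $X\notin O_p$.
Hence $D_p(X)=\overline{O_p}$, and $S(I)\subseteq W_{-p}(D_p(X))$.
Finally, $p$ can force a visit from $v_0$ to any $u\in X$.
Since $O_p$ is not winnable, $u\notin W_p(O_p)$, and so
$u\in W_{-p}(\overline{O_p})$.
This proves (\ref{eq:goal}).
\qed
\end{proof}

\begin{proposition}\label{prop:pgw}
For rich classes and $\Knw=\PGW$, the upper bounds in Table~\ref{tab} hold.
\end{proposition}
\begin{proof}
We test each set $I$ in the list of Lemma~\ref{lem:list} for stability.
By Lemma~\ref{lem:D}, each $D_p(I)$ is $[I,I]$, or $\overline{O_p}$, or, for
parity and Rabin objectives only, $\overline{O_p}\cap[N,I]$ with
$\varnothing\neq N\subseteq I$.
The case and the set $N$ can be found in polynomial time.
Thus the answer is a monotone, polynomial-time function of the truth values of
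polynomially many statements ``$u\in W_{-p}(D_p(I))$''.
Those with $D_p(I)=[I,I]$ are decided by Lemma~\ref{lem:interval}.
We consider the others.

For explicit and formula Muller objectives, they are in $\cP$ and $\PSPACE$,
respectively, because $W_{-p}(\overline{O_p})=V\setminus W_p(O_p)$.

For Streett objectives they concern Rabin games and are in $\NP$.
By monotonicity, a positive answer is certified by certificates for the true
statements.
For Rabin objectives they concern Streett games, because $[N,I]$ is given by
$|N|+1$ Streett pairs.
They are therefore in $\coNP$, and a negative answer is certified by
certificates for the false statements.

For parity objectives, it remains to turn $\overline{O_p}\cap[N,I]$ into a parity
game of polynomial size.
Add a pointer that runs cyclically through $N$ and advances when the vertex it
points to is visited.
Also record the largest color $m$ seen in the current round of the pointer.
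A step outside $I$ gets an odd color larger than all other new colors.
A step that completes a round gets color $m+3$, and every other step gets
color $1$.
The largest recurring new color is even exactly when the play eventually stays
in $I$, completes infinitely many rounds, and violates $O_p$.
\qed
\end{proof}

\paragraph*{B\"uchi and co-B\"uchi objectives}
Let $\Knw\in\{\PW,\PGW\}$, and let $O_p$ be $\Buchi(U_p)$ or $\coBuchi(U_p)$
according to the class.
Put $Y_p=V\setminus U_p$, and define $Z_p$ and $H_p$ as follows.
\begin{itemize}
\item For B\"uchi objectives with $\PGW$, let
$Z_p=\{u\mid[u,V]\text{ is winnable for }p\}$.
In the other three cases, let $Z_p=\varnothing$.
\item For $X\subseteq V$, let $H_p(X)=\Buchi(U_p)\cap[\varnothing,X]$, with one
exception. For co-B\"uchi objectives with $\PGW$, if $[\varnothing,X]$ is
winnable for $p$, let $H_p(X)=\Buchi(U_p)$.
\end{itemize}
The objective $H_p(X)$ grows with $X$ and is a parity objective with at most
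three colors.
In all four cases, Lemma~\ref{lem:D} reads
\begin{equation}\label{eq:buchi}
 D_p(I)=\begin{cases}
  H_p(I) & \text{if } I\cap U_p\neq\varnothing,\\
  [I\setminus Z_p,\,Y_p] & \text{if } I\cap U_p=\varnothing.
 \end{cases}
\end{equation}
So the stability of a given set can be tested in polynomial time.

By Lemma~\ref{lem:interval}, the second case of (\ref{eq:buchi}) is easy to
handle once we know one vertex of $I\setminus Z_p$.
Trying such vertices independently for all players would take exponential time.
The next lemma lets us use a single vertex for all but three players.
Let $Q(u)=\{p\mid u\in Z_p\}$, and call $u$ \emph{heavy} if $|Q(u)|\geq4$.

\begin{lemma}\label{lem:heavy}
A heavy vertex has at most one heavy successor.
\end{lemma}
\begin{proof}
Suppose that $x$ is heavy and has distinct heavy successors $a$ and $b$, one of
which may be $x$ itself.
Choose three distinct players, one from each of $Q(x)$, $Q(a)$ and $Q(b)$, none
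of whom owns $x$.
Fix positional strategies with which they win $[x,V]$, $[a,V]$ and $[b,V]$,
respectively, from $v_0$.
Fix an arbitrary successor for every remaining vertex except $x$.
Together these choices form a map $f:V\setminus\{x\}\to V$.
Let $d(u)$ be the least $k\geq0$ with $f^k(u)=x$, if there is one.

Consider the play that follows $f$ and always moves from $x$ to $a$.
It agrees with the three strategies, so it visits $x$, $a$ and $b$ infinitely
often.
After its first visit to $x$, it repeats the segment
$a,f(a),\ldots,f^{d(a)}(a)=x$.
The vertex $b\neq a$ occurs in this segment, so $d(b)<d(a)$.
Always moving from $x$ to $b$ gives $d(a)<d(b)$ in the same way, a contradiction.
\qed
\end{proof}

\begin{proposition}\label{prop:buchi}
For B\"uchi or co-B\"uchi objectives and $\Knw\in\{\PW,\PGW\}$, the existence of
an OIE is in $\cP$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:heavy}, the loops consisting of heavy vertices are pairwise
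disjoint simple cycles.
We test each of them for stability.

Next we try every \emph{seed} $(v,T,(A_p)_{p\in P})$.
Here $v$ is a vertex that is not heavy, $T\subseteq Q(v)$, each
$A_p\subseteq V$ has at most one element, and $A_p=\{v\}$ for all
$p\notin Q(v)$.
There are at most $8|V|(|V|+1)^3$ seeds.
Given a seed and a set $X$, call $p$ \emph{active for $X$} if $p\in T$, or if
$p\notin Q(v)$ and $v\in W_{-p}(H_p(X))$.
For active $p$, put
\[
 R_p(X)=W_{-p}(H_p(X)),\qquad K_p(X)=V.
\]
For every other $p$, put
\begin{align*}
 R_p(X)&=W_{-p}([A_p,Y_p]),\\
 K_p(X)&=\{u\in Y_p\mid u\in Z_p,\text{ or }u\sim_{-p,Y_p}a
          \text{ for some }a\in A_p\}.
\end{align*}
Start with $X=V$.
Repeatedly replace $X$ by the SCC of $v$ in the subgraph induced by
$X\cap\bigcap_p(R_p(X)\cap K_p(X))$, discarding the seed if $v$ is not in this
subgraph.
When $X$ no longer changes, test it for stability.
We answer yes if any test succeeds.
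This algorithm runs in polynomial time, and a positive answer is correct.

For the converse, let $I$ be a stable set containing a vertex $v$ that is not
heavy.
Take the seed with $T=\{p\in Q(v)\mid I\cap U_p\neq\varnothing\}$ in which, for
every $p$, we have $A_p\subseteq I\setminus Z_p$, and $A_p$ is nonempty unless
$I\subseteq Z_p$.
For $p\notin Q(v)$, the prescribed set $A_p=\{v\}$ meets this requirement.
We claim that, for all $X\supseteq I$ and all $p$,
\begin{equation}\label{eq:inv}
 S(I)\subseteq R_p(X)\quad\text{and}\quad I\subseteq K_p(X).
\end{equation}
\begin{itemize}
\item Suppose $I\cap U_p\neq\varnothing$.
Then $v\in S(I)\subseteq W_{-p}(H_p(I))\subseteq W_{-p}(H_p(X))$.
So $p$ is active, and (\ref{eq:inv}) holds.
\item Suppose $I\cap U_p=\varnothing$ and $p$ is active.
Then $p\notin T$, so $v\notin Z_p$ and $v\in W_{-p}(H_p(X))$.
By (\ref{eq:buchi}), $D_p(I)$ requires visits to $v$.
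Hence $S(I)\subseteq\Attr_{-p}(v)\subseteq W_{-p}(H_p(X))$.
\item Suppose $I\cap U_p=\varnothing$ and $p$ is not active.
Then $D_p(I)\subseteq[A_p,Y_p]$, which gives the first inclusion.
The region $W_{-p}([I\setminus Z_p,Y_p])$ is nonempty, so
Lemma~\ref{lem:interval} gives the second.
\end{itemize}
Since $I\subseteq S(I)$ is a loop through $v$, it follows that $I\subseteq X$
throughout the iteration, and the seed is not discarded.

Let $X$ be the final set and $R=\bigcap_pR_p(X)$.
Then $X$ is a loop included in $R$, and it is reachable from $v_0$ inside
$S(I)\subseteq R$.
So $X$ is realizable in $R$.
To see that it is stable, we show $R_p(X)\subseteq W_{-p}(D_p(X))$ for every $p$.

If $p$ is active, then $v_0\in W_{-p}(H_p(X))$.
Hence some play satisfies both $\Buchi(U_p)$ and $[\varnothing,X]$.
In the exceptional case of the definition of $H_p$, such a play arises when $p$
answers the coalition with her winning strategy for $[\varnothing,X]$.
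Thus $X\cap U_p\neq\varnothing$ and $D_p(X)=H_p(X)$, as required.

If $p$ is not active, then $X\subseteq K_p(X)\subseteq Y_p$, so
$D_p(X)=[X\setminus Z_p,Y_p]$.
When $X\subseteq Z_p$, this objective includes $[A_p,Y_p]$ and we are done.
Otherwise $A_p=\{a\}$, and $u\sim_{-p,Y_p}a$ for all $u\in X\setminus Z_p$.
As $a\in I\setminus Z_p\subseteq X\setminus Z_p$, Lemma~\ref{lem:interval} gives
$W_{-p}(D_p(X))=\Attr_{-p}(a)\supseteq R_p(X)$.
\qed
\end{proof}

\paragraph*{An adversary who does not see the play}
For $\GW$, Lemma~\ref{lem:D} says that a profile is an OIE exactly when no player
can change her own result, in either direction.

\begin{proposition}\label{prop:gw}
For $\Knw=\GW$, the upper bounds in Table~\ref{tab} hold.
\end{proposition}
\begin{proof}
Once the $2|P|$ regions $W_{-p}(O_p)$ and $W_{-p}(\overline{O_p})$ are known, we
can guess $I$ and verify its stability in polynomial time.
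This gives $\PSPACE$ for formula Muller objectives.
It gives $\NP$ for B\"uchi, co-B\"uchi and parity objectives, where both
membership and non-membership in the regions have certificates.

For Rabin and Streett objectives, the regions are determined by polynomially many
$\NP$ statements.
Binary search finds the number of true ones with logarithmically many queries.
One more query guesses that many statements with their certificates, which
determines the regions, and then guesses a stable set.

For explicit Muller objectives, let $\calL=\bigcup_pO_p$, and test each
$I\in\calL$.
For every $I\notin\calL$, the set $S(I)$ equals
$S_0=\bigcap_pW_{-p}(\overline{O_p})$.
It remains to decide whether some play inside $S_0$ satisfies $\overline{\calL}$.
Delete the vertices outside $S_0$, and then repeatedly delete vertices without
successors.
Such a play exists if and only if $v_0$ survives and
$v_0\notin W_\varnothing(\calL)$ in the remaining arena.
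This is an explicit Muller game.
\qed
\end{proof}

\paragraph*{An adversary who does not see the winners}
For $\PG$, an OIE need not be an NE.

\begin{proposition}\label{prop:oine}
For $\Knw=\PG$, the upper bounds in Table~\ref{tab} hold for both OIE and OINE.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:outcome} and~\ref{lem:pg}, an OINE exists if and only if some
set $I$ satisfies (\ref{eq:pg}) and is realizable in $\SN(I)$.
Call such a set a \emph{witness}.
Condition (\ref{eq:pg}) can be tested in polynomial time.

For rich classes, OIE is covered by Proposition~\ref{prop:easy}, which also shows
that every witness is a bottom SCC.
So the existence of a witness is a monotone, polynomial-time function of the
statements ``$u\in W_{-p}(\overline{O_p})$''.
The bounds follow as in Proposition~\ref{prop:pgw}.

For co-B\"uchi objectives, (\ref{eq:pg}) says that $I$ is included in
\begin{equation}\label{eq:X}
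 X^\circ=\{v\mid v_0\in W_{-p}([v,V])\text{ for all }p\}.
\end{equation}
An OIE exists if and only if $X^\circ$ contains a cycle reachable from $v_0$,
which is in $\cP$.
For OINE we guess a witness, which gives $\NP$.

For B\"uchi objectives, (\ref{eq:pg}) says that $v_0\in W_{-p}([\varnothing,I])$
for all $p$.
This stays true when $I$ grows, and $\SN(I)$ grows with $I$.
For each $v$, start with $X=V$ and repeatedly replace $X$ by the SCC of $v$ in
$X\cap\SN(X)$, discarding $v$ if it drops out.
Test whether the final set is a witness.
If some witness $I$ contains $v$, then $I\subseteq X$ throughout.
The final $X$ then satisfies (\ref{eq:pg}), is a loop in $\SN(X)$, and is
reachable inside $\SN(I)\subseteq\SN(X)$.
So it is a witness, and OINE is in $\cP$.
The OIE problem does not depend on the objectives $O_p$, so it is the special
case of OINE in which they are all $\bot$.
\qed
\end{proof}

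\section{Conclusion}\label{sec:concl}

We have classified the existence of OIEs and OINEs for all the classes of
objectives and all the types of adversary in \cite{NTS23}.
For explicit Muller objectives, both problems are $\cP$-complete.
For the types $\PW$ and $\PG$, the existence of an OIE is in $\cP$ even for
classes whose zero-sum games are $\PSPACE$-complete.

Our reduction to bases assumes that the adversary considers a whole class of
objectives.
It would be interesting to know the complexity when his candidates form a
succinctly described subclass, or when the players may randomize.

\appendix
\section*{Appendix}

We prove the lower bounds of Theorem~\ref{thm:main}.
In a two-player zero-sum game, the \emph{protagonist} is the player who has the
given objective, and the other player is the \emph{antagonist}.
For every class in Table~\ref{tab}, the description of an objective on a vertex
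set $V'$ is easily extended to a larger arena so that it rejects all sets
disjoint from $V'$.
For instance, new vertices get color $1$ in a parity objective, and a Streett
objective gets the pair $(\varnothing,V\setminus V')$.
We always extend objectives in this way.

\begin{proposition}
For every class and $\Knw\in\{\PW,\PG\}$, the existence of an OIE and that of an
OINE are $\cP$-hard.
\end{proposition}
\begin{proof}
Let $H$ be an arena with players 1 and 2 that is acyclic apart from two sinks $t$
and $f$.
Add an initial vertex $v_0\in V_1$ with edges to $t$ and to the initial vertex of
$H$.
Put $O_1=O_2=\bot$, so that every profile is an NE.
We show that an OIE exists if and only if player 2 can force $t$ in $H$.

For each of the two sinks, every class has an objective satisfied by exactly the
plays ending there.
For $\PW$, the candidate sets of the two sinks are therefore incomparable.
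A profile is thus an OIE exactly when no deviation changes the sink.
The sink must be $t$, because player 1 can move there, and the claim follows.
For $\PG$, player 1 can force $t$, so by Lemma~\ref{lem:pg} an OIE exists exactly
when neither player can force $f$ from $v_0$.
Player 2 never can, and player 1 can exactly when she can force $f$ in $H$.
\qed
\end{proof}

\begin{proposition}\label{prop:zero}
For each row of Table~\ref{tab}, deciding that the protagonist loses a zero-sum
game reduces in logarithmic space to the existence of an OIE for $\PGW$, to that
of an OIE for $\GW$, and to that of an OINE for $\PG$.
\end{proposition}
\begin{proof}
Let $H$ be the zero-sum game.
For $\PGW$ and $\GW$, let player 1 be the protagonist, with the objective of $H$,
and let player 2 be the antagonist, with $O_2=\bot$.
Add $v_0\in V_1$ with edges to a new sink $s$ and to the initial vertex of $H$.
In an OIE, player 1 cannot change her result.
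She can lose by moving to $s$, so she has no winning strategy in $H$.
Conversely, suppose that the antagonist wins $H$.
Let player 1 move to $s$, and let player 2 use a winning strategy in $H$.
Every member of $\calB_\Omega(\{s\})$ is winnable for player 1, so
$D_1(\{s\})=\overline{O_1}$ for both types.
All her deviations lose, and player 2 cannot change the outcome.
So this profile is an OIE.

For $\PG$, use players $0,1,2$.
Player 0 owns $v_0$ and moves to $x_1$ or $x_2$.
For $j=1,2$, player $j$ owns $x_j$ and moves either to a common sink $s$ or into
her own copy $H_j$ of $H$.
In $H_j$ she is the protagonist and player 0 is the antagonist.
Let $O_j$ be the objective of $H_j$, and let $O_0=\bot$.

Each coalition $-p$ can force $s$, so every profile ending in $s$ satisfies
(\ref{eq:pg}).
Such a profile passes through some $x_j$ and is lost by player $j$.
It can be chosen to be an NE if and only if the antagonist wins $H$.
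No OIE enters $H_j$.
Indeed, every class has an objective satisfied by exactly the plays that avoid
$H_j$, and this objective is winnable for player 0.
\qed
\end{proof}
By Theorem~\ref{thm:known}, this gives all lower bounds in the column $\PGW$,
those in the column $\PG$ (OINE) except for co-B\"uchi objectives, and those for
Muller objectives in the column $\GW$.
The remaining reductions use an unbounded number of players.

\begin{proposition}
For $\Knw=\GW$, the existence of an OIE is $\NP$-hard for B\"uchi, co-B\"uchi and
parity objectives, and $\Th$-hard for Rabin and Streett objectives.
\end{proposition}
\begin{proof}
Complementing all objectives preserves the OIEs for $\GW$, and B\"uchi objectives
are both parity and Rabin objectives.
It therefore suffices to treat the B\"uchi and Rabin classes.

We first show that one may require the outcome to satisfy $\Buchi(T)$ for a given
set $T$.
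Add a new initial vertex, owned by a new player $g$, with edges to the old
initial vertex and to a new vertex $z$.
Another new player $e$ owns $z$ and chooses between new sinks $z^+$ and $z^-$.
Put $O_e=\Buchi(\{z^+\})$ and $O_g=\Buchi(T\cup\{z^+,z^-\})$.
No OIE passes through $z$, where $e$ could change her result.
Player $g$ wins in every OIE, since she can win by moving to $z$.
Thus an OIE of the new game induces an OIE of the old game whose outcome
satisfies $\Buchi(T)$.
Conversely, any such OIE extends to the new game by letting $g$ enter the old
arena.

\emph{B\"uchi objectives.}
Take a CNF formula with variables $1,\ldots,n$ and clauses $C_1,\ldots,C_m$.
Player 0 has the objective $\bot$.
She owns $c_1,\ldots,c_{m+1}$, $t_1,\ldots,t_n$ and two sinks $s^+,s^-$.
The initial vertex is $c_1$.
For each literal $\ell\in C_j$ of variable $i$, player $i$ owns a vertex
$(j,\ell)$, with edges $c_j\to(j,\ell)\to c_{j+1}$.
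This vertex also has an edge to $s^+$ if $\ell$ is positive, and to $s^-$ if
$\ell$ is negative.
The vertex $c_{m+1}$ has a self-loop and edges to and from every $t_i$.
Put $O_i=\Buchi(\{t_i,s^+\})$ and $T=\{c_{m+1}\}$.

An OIE whose outcome reaches $c_{m+1}$ passes through one literal of each clause.
The owner of that literal does not change her result by moving to the sink.
Hence making variable $i$ true exactly when player $i$ wins satisfies all the
chosen literals.
Conversely, given a satisfying assignment, take a play that passes through true
literals to $c_{m+1}$ and then visits $t_i$ infinitely often exactly for the true
variables $i$.
A departure by player $i\geq1$ leads to a sink with the same result for her, and
player 0 always loses.
So every profile with this outcome is an OIE.

\emph{Rabin objectives.}
We use Wagner's criterion~\cite[Theorem 5.2]{Wa87}.
Consider sequences of $2k$ instances of an $\NP$-complete problem, with $k$
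arbitrary, in which the positive instances precede the negative ones.
A problem is $\Th$-hard if such sequences can be mapped to its instances in
polynomial time so that the image is positive exactly when the number of positive
instances is odd.

So let $H_1,\ldots,H_{2k}$ be such a sequence of disjoint Rabin games.
Player 0, with objective $\bot$, moves from the initial vertex to one of
$x_1,x_3,\ldots,x_{2k-1}$.
For $1\leq i\leq k$ there are edges $x_{2i-1}\to x_{2i}\to s_i$, where $s_i$ is a
sink.
Player $j$ owns $x_j$, which also has an edge to the initial vertex of $H_j$.
\begin{itemize}
\item For $j=2i-1$, player 0 is the protagonist of $H_j$ and player $j$ is the
antagonist. The objective $O_j$ is the union of the objective of $H_j$ and
$\Buchi(\{s_i\})$.
\item For $j=2i$, player $j$ is the protagonist of $H_j$ and player 0 is the
antagonist. The objective $O_j$ is that of $H_j$.
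\end{itemize}
Put $T=\{s_1,\ldots,s_k\}$.
In the play ending in $s_i$, player $2i-1$ wins and player $2i$ loses.
It is the outcome of an OIE exactly when player 0 can prevent the former from
losing in $H_{2i-1}$ and the latter from winning in $H_{2i}$.
This says that $H_{2i-1}$ is positive and $H_{2i}$ is negative.
Such an $i$ exists if and only if the number of positive instances is odd.
\qed
\end{proof}

\begin{proposition}
For co-B\"uchi objectives and $\Knw=\PG$, the existence of an OINE is $\NP$-hard.
\end{proposition}
\begin{proof}
Take a CNF formula with variables $1,\ldots,n$ and clauses $C_1,\ldots,C_m$, each
having at least two distinct literals.
The \emph{ring} has vertices $r_1,\ldots,r_n$ and one vertex $y_\ell$ for each
literal $\ell$.
Its edges are $r_i\to y_\ell\to r_{i+1}$ for both literals $\ell$ of variable
$i$, where $r_{n+1}=r_1$.
For each ring vertex $y$, add a vertex $y'$, the edge $y\to y'$, and edges from
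$y'$ to all ring vertices.
Add vertices $c_1,\ldots,c_m$, with $c_1$ initial, and put $c_{m+1}=r_1$.
For each $\ell\in C_j$, add a vertex $(j,\ell)$ with edges
$c_j\to(j,\ell)\to c_{j+1}$ and with an edge to a sink of its own.

Each literal $\ell$ is a player.
She owns the vertices $(j,\ell)$ and has the objective
$\coBuchi(\{y_{\neg\ell}\})$.
Every other vertex is owned by a separate player with objective $\bot$.

We claim that the set $X^\circ$ of (\ref{eq:X}) is the ring.
The vertices $c_1,\ldots,c_m$ and $(j,\ell)$ lie on no cycle.
Each sink and each $y'$ can be entered from only one other vertex, whose owner
can avoid it.
So none of these vertices is in $X^\circ$.
Now fix a player $p$ and a ring vertex $v$.
The coalition $-p$ can force the play into the ring, since every clause offers a
literal vertex that $p$ does not own.
From a ring vertex $y$ such that $p$ owns neither $y$ nor $y'$, it reaches $v$ by
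$y\to y'\to v$.
There is at most one other ring vertex $y$.
If $p$ owns $y'$, the coalition moves from $y$ to another ring vertex.
If $p$ owns $y$, she moves to another ring vertex or to $y'$, from where the
coalition moves to $v$.
So $-p$ can force infinitely many visits to $v$, which proves the claim.

In an OINE, the set $I$ of vertices visited infinitely often is therefore a loop
in the ring.
It contains $y_\ell$ or $y_{\neg\ell}$ for every $\ell$.
The outcome passes through a vertex $(j,\ell_j)$ for every $j$.
Player $\ell_j$ could win by moving to the sink, so she wins the outcome, and
$y_{\neg\ell_j}\notin I$.
Hence no two of the literals $\ell_j$ are complementary, and the formula is
satisfiable.

Conversely, given a satisfying assignment, take a play that passes through true
literals and then goes around the ring through the vertices $y_\ell$ of the true
literals.
Every profile with this outcome is an OIE.
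It is also an NE: the true literals win, the false literals never move, and the
other players cannot win.
\qed
\end{proof}

\end{document}
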